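\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Hone}{$(\mathsf{H}_1)$}
\newcommand{\Htwo}{$(\mathsf{H}_2)$}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\var}{var}
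\DeclareMathOperator{\exc}{exc}

\title{Hidden Convexity and an Exact Solvability Criterion\\ for Prox-Regular Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a sweeping process driven by uniformly prox-regular sets in a Hilbert space is equivalent to a convex optimization problem. In time, the moving set is only assumed to be lower semicontinuous from the right. We construct a convex Br\'ezis--Ekeland--Nayroles-type functional with compact sublevel sets, defined on curves of nonnegative quadratic functions. Its nondegenerate zeros are weighted squared distances to the solution of the nonconvex problem.

A duality theorem then gives a necessary and sufficient condition for the existence of a solution of bounded variation, and a formula for its variation. The dual variables form an explicit scheme that converges whenever a solution exists, which Moreau's catching-up algorithm need not do. As an application, we obtain existence for right lower semicontinuous moving sets containing a ball, under a sharp condition on the initial point.
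\end{abstract}

\section{Introduction}

Consider a Hilbert space $\H$ and a moving closed set $C\colon[0,T]\rightrightarrows\H$. Moreau's sweeping process \cite{Moreau} describes a point that remains in $C(t)$ and moves only when the constraint pushes it. When the constraint may jump, one looks for a right-continuous trajectory of bounded variation such that
\begin{equation}\label{SP}\tag{SP}
-dx\in N^P(C(t);x(t)),\qquad x(0)=x_0\in C(0),
\end{equation}
where $dx$ is the differential measure of $x$ and $N^P$ is the proximal normal cone.

For convex or $\rho$-uniformly prox-regular sets, the existence theory has two main branches. In the first, the moving set has bounded variation or bounded retraction \cite{Moreau,ET,ANT,Rec}. In the second, it satisfies an interior ball or cone condition, and it is continuous for the Hausdorff distance \cite{CMM,GKV}, uniformly continuous for the excess \cite{RS}, or driven by regulated inputs \cite{KMR}. Lower semicontinuous convex sets with nonempty interior were treated in finite dimension by Monteiro Marques \cite[Chapter~2]{MM}. All these hypotheses are sufficient conditions, whose role is to bound the variation of an approximation.

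Our starting point is the work of Garrido and Vilches \cite{GV}. For lower semicontinuous moving sets with connected prox-regular values and a selection-extension property, they characterize the solutions of \eqref{SP} by the inequality
\begin{equation}\label{GVineq}
\int_{[0,T]}\langle y-x,dx\rangle+\frac1{2\rho}\int_{[0,T]}\|y-x\|^2\,|dx|\ge0
\end{equation}
for all continuous selections $y$ of $C$. They deduce a principle in the spirit of Br\'ezis, Ekeland and Nayroles \cite{BE,Nay}: solutions are the zeros of the residual of \eqref{GVineq}. They also point out that, to obtain existence from it, one would need compactness, lower semicontinuity and a recovery construction. For convex gradient flows the principle does give existence \cite{GT}. Here, however, the admissible trajectories form a nonconvex set, and the residual is not lower semicontinuous (Remark~\ref{rem-lsc}).

We show that both obstacles disappear after a change of unknown. If $x$ is continuous and $W(t)=\exp(-\var(x;[0,t])/\rho)$, then for every fixed $y\in\H$,
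\[
d\bigl(W\|y-x\|^2\bigr)=-2W\Bigl(\langle y-x,dx\rangle+\frac1{2\rho}\|y-x\|^2|dx|\Bigr).
\]
Thus the integrand of \eqref{GVineq}, quadratic correction included, becomes \emph{linear} in the unknown $Q_t=W(t)\|\cdot-x(t)\|^2$. We let $Q_t$ be an arbitrary nonnegative quadratic function $w_t\|\cdot\|^2-2\langle p_t,\cdot\rangle+c_t$, and we extend the weighted residual to a convex functional $\J$ with compact sublevel sets. Our first main result (Theorem~\ref{thm-convex}) is that this relaxation is exact. If $\J(Q)=0$ and $w_T>0$, then $Q_t=w_t\|\cdot-x(t)\|^2$ and $x$ solves \eqref{SP}. The nonconvex constraint $x(t)\in C(t)$, the bounded variation of $x$ and its right continuity are all consequences of $\J(Q)=0$.

The second main result (Theorem~\ref{thm-dual}) decides when a solution exists. We run a catching-up scheme in $\H\times\,]0,+\infty[$ from the point $(x_0,h_0)$. It is defined for every subdivision, ends at some height $h_N$, and has a defect $\gamma\geq0$ that can always be made arbitrarily small. We prove that
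\[
\max\{w_T:\J(Q)=0\}=\inf\frac{h_0}{h_N}\Bigl(1+\frac{\gamma}{h_0^2}\Bigr),
\]
and that \emph{\eqref{SP} has a solution if and only if this number is positive}. Here solutions are required to have jumps shorter than $\rho$, the natural uniqueness class. For a continuous solution, the number equals $\exp(-\var(x;[0,T])/\rho)$. Only prox-regularity and right lower semicontinuity are assumed. We are not aware of an earlier exact convex formulation, or of an earlier necessary and sufficient condition for solvability, in this setting.

Two consequences can be stated in classical terms. First, if all the sets contain the ball $\B_r(\bar z)$, a solution exists as soon as $\|x_0-\bar z\|^2<2\rho r+r^2$, and this threshold is sharp (Theorem~\ref{thm-ball}). Recupero and Stra \cite[Theorem~3.2]{RS} require uniform continuity for the excess and $(\|x_0-\bar z\|+r)^2<2\rho r$. In the convex case we obtain a theorem of Monteiro Marques' type in every Hilbert space. Second, our scheme converges whenever a solution exists, with an error bound that involves only $\rho$ and that solution (Theorem~\ref{thm-conv}). By contrast, the classical catching-up algorithm can diverge for a continuously moving circle with a unique Lipschitz solution (Example~\ref{ex-circle}).

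Several ingredients have antecedents. Ghoussoub and McCann \cite{GM} use an exponential rescaling with a prescribed rate to treat semiconvex gradient flows; see also \cite{ASS} for a metric version of the principle. In our problem the rate is the unknown measure $|dx|/\rho$, and it is essential that $\J$ be jointly convex in the weight and the other coefficients. Linearizing squared distances is the paraboloid lifting of computational geometry \cite{ES}, and testing against constant points goes back to B\'enilan's integral solutions \cite{Ben}. The use of the ratio $h_N/h_0$ is modeled on Julia's lemma in hyperbolic geometry \cite{Abate}; see Remark~\ref{rem-hyp}.

Section~\ref{sec2} gathers the standard facts we use. Section~\ref{sec3} introduces the lifted sets and the scheme. The convex principle is proved in Section~\ref{sec4} and the duality theorem in Section~\ref{sec5}. Sections~\ref{sec6} and~\ref{sec7} contain the applications to existence and to approximation.

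\section{Notation and Preliminary Results}\label{sec2}

The real Hilbert space $\H$ need not be separable, and $\rho\in\,]0,+\infty[$ is fixed. We write $\B_r(x)$ for an open ball, $d(x;S)$ for the distance to a set, $\exc(A,B):=\sup_{a\in A}d(a;B)$ for the excess, and $s_+:=\max\{s,0\}$.

\subsection{Prox-regular Sets}

Let $S\subset\H$ be nonempty and closed, and let $x\in S$. A vector $\zeta$ belongs to $N^P(S;x)$ if there is $\sigma\ge0$ with $\langle\zeta,y-x\rangle\le\sigma\|y-x\|^2$ for all $y\in S$. The set is \emph{$\rho$-uniformly prox-regular} if one can always take $\sigma=\|\zeta\|/(2\rho)$. Equivalently,
\begin{equation}\label{extball}
d(x+\rho\zeta;S)=\rho\qquad\text{for all }x\in S\text{ and all unit vectors }\zeta\in N^P(S;x).
\end{equation}
In this case each $y$ with $d(y;S)<\rho$ has a unique nearest point $\proj_S(y)$ in $S$, and $y-\proj_S(y)\in N^P(S;\proj_S(y))$; see \cite{CT}. Closed convex sets have this property for every $\rho$.

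\subsection{Differential Measures}

If $x\colon[0,T]\to\H$ is right-continuous with bounded variation, then $dx$ is the measure with $dx(]s,t])=x(t)-x(s)$ and $dx(\{0\})=0$. Its variation measure is $|dx|$, and $\Delta x(t):=x(t)-x(t-)$. The nonatomic part of a measure $\nu$ is $\nu^c$. We use the following classical facts (see \cite{MV} and \cite[Chapter~0]{MM}).
\begin{enumerate}
\item[(D1)] For such a mapping $x$ and a constant $u$, one has $d\|x-u\|^2\le2\langle x-u,dx\rangle$. For real right-continuous functions of bounded variation, $d(fg)=f(\cdot-)\,dg+g\,df$.
\item[(D2)] Let $\nu$ be a positive Radon measure on $[0,T]$, and let $\mu$ be a real or $\H$-valued measure of finite variation. For $\nu$-a.e.\ $t<T$, the quotient $\mu([t,t'])/\nu([t,t'])$ is defined for $t'>t$ and converges, as $t'\downarrow t$, to the density at $t$ of the $\nu$-absolutely continuous part of $\mu$.
\end{enumerate}
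A nondecreasing function $f$ on $[0,T]$, extended by constants, defines a Stieltjes measure by $df([s,t])=f(t+)-f(s-)$, whether or not it is right-continuous.

\section{Geometric Framework and the Lifted Catching-up Scheme}\label{sec3}

Throughout the paper, $x_0\in C(0)$ and the moving set satisfies the following assumptions.
\begin{enumerate}
\item[\Hone] Each $C(t)$ is nonempty, closed and $\rho$-uniformly prox-regular.
\item[\Htwo] For all $t\in[0,T[$ and $y\in C(t)$, one has $d(y;C(\tau))\to0$ as $\tau\downarrow t$.
\end{enumerate}
Assumption \Htwo{} is necessary if a right-continuous trajectory is to start from every point of the graph of $C$. It implies that $t\mapsto d(y;C(t))$ is upper semicontinuous from the right for every $y\in\H$. This function is Borel, because its strict sublevel sets are countable unions of intervals.

We identify $\H$ with $\H\times\{0\}$ in the Hilbert space $\H\times\R$, and set $\U:=\H\times\,]0,+\infty[$. Let $S$ be $\rho$-uniformly prox-regular. For a point $u=(y,h)\in\U$ of \emph{height} $h$, define
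\[
\theta_S(u):=\min\Bigl\{1,\frac1\rho\sqrt{(\rho-d(y;S))_+^2+h^2}\Bigr\},\qquad g_S(u):=\rho^2\bigl(1-\theta_S(u)^2\bigr).
\]
The \emph{lift} of $S$ is $\widehat S:=\{u\in\U:g_S(u)=0\}$. It contains $S\times\,]0,+\infty[$ and all points of height at least $\rho$.

If $u=(y,h)\in\U\setminus\widehat S$, then $d(y;S)>0$, and we define the \emph{center} $a\in\H$ of $u$ by
\[
a:=\begin{cases}\proj_S(y)+\rho\,\dfrac{y-\proj_S(y)}{d(y;S)}&\text{if }d(y;S)<\rho,\\[6pt] y&\text{if }d(y;S)\ge\rho.\end{cases}
\]
By \eqref{extball} and the definition of $\theta_S$,
\begin{equation}\label{center}
d(a;S)\ge\rho,\qquad\|u-a\|=\rho\,\theta_S(u).
\end{equation}
We push $u$ radially onto the sphere of radius $\rho$ about $a$:
\[
\Pi_Su:=a+\frac{u-a}{\theta_S(u)}\quad\text{if }u\notin\widehat S,\qquad\Pi_Su:=u\quad\text{if }u\in\widehat S.
\]
The map $\Pi_S$ is defined on all of $\U$, and evaluating it requires at most one projection onto $S$.

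\begin{lemma}\label{lem-lift}
Let $u=(y,h)\in\U$, $\theta:=\theta_S(u)$ and $u':=\Pi_Su$.
\begin{enumerate}
\item[(a)] For every $b\in\H$, one has $\|u-b\|^2\ge\min\{\rho,d(b;S)\}^2-g_S(u)$.
\item[(b)] The point $u'$ belongs to $\widehat S$, its height is $h/\theta\le\max\{h,\rho\}$, and $\|u'-u\|=\rho(1-\theta)$.
\item[(c)] If $\theta<1$ and $a$ is the center of $u$, then for every $z\in\H\times\R$,
\[
\theta\|u'-z\|^2\le\|u-z\|^2+(1-\theta)\bigl(\rho^2-\|z-a\|^2\bigr).
\]
\item[(d)] For every $z\in S\cup\widehat S$, one has $\langle u-u',z-u'\rangle\le\frac{1-\theta}2\|z-u'\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $D:=\min\{\rho,d(b;S)\}$ and $\delta:=\min\{\rho,d(y;S)\}$. Then $\|y-b\|\ge|D-\delta|$ and $h^2\ge\rho^2-(\rho-\delta)^2-g_S(u)$. Hence
\[
\|u-b\|^2\ge D^2+2\delta(\rho-D)-g_S(u)\ge D^2-g_S(u).
\]

For the remaining assertions we may assume that $\theta<1$. By \eqref{center}, $\|u'-a\|=\rho$ and $u-u'=(1-\theta)(a-u')$.

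(b) Only the inclusion $u'\in\widehat S$ needs proof. If $d(y;S)\ge\rho$, then $u'=(y,\rho)\in\widehat S$. Otherwise, the first component $y'$ of $u'$ lies on the segment from $a$ to $\proj_S(y)$, at distance $(\rho-\delta)/\theta\le\rho$ from $a$. Thus $\rho-d(y';S)\ge(\rho-\delta)/\theta$, and
\[
(\rho-d(y';S))_+^2+h^2/\theta^2\ge\bigl((\rho-\delta)^2+h^2\bigr)/\theta^2=\rho^2.
\]

(c) Expanding the squares about $a$ gives $\theta\|u'-z\|^2-\|u-z\|^2=(1-\theta)(\theta\rho^2-\|z-a\|^2)$.

(d) We have $2\langle a-u',z-u'\rangle=\rho^2+\|z-u'\|^2-\|z-a\|^2$. Moreover $\|z-a\|\ge\rho$, by \eqref{center} if $z\in S$ and by (a) if $z\in\widehat S$.
\end{proof}

The next lemma is the usual hypomonotonicity estimate for projections, with an error term.

\begin{lemma}\label{lem-two}
Let $u,u',z,z'\in\H\times\R$, $\alpha,\beta\in[0,1[$ and $\kappa\ge0$ satisfy
\[
\langle u-u',z'-u'\rangle\le\frac\alpha2\|u'-z'\|^2,\qquad\langle z-z',u'-z'\rangle\le\frac\beta2\|u'-z'\|^2+\kappa.
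\]
Then $(1-\alpha)(1-\beta)\|u'-z'\|^2\le\|u-z\|^2+2\kappa$. In particular,
\begin{equation}\label{nonexp}
\theta_S(u)\,\theta_S(z)\,\|\Pi_Su-\Pi_Sz\|^2\le\|u-z\|^2\qquad\text{for all }u,z\in\U.
\end{equation}
\end{lemma}

\begin{proof}
Put $e:=u-z$, $e':=u'-z'$ and $\lambda:=1-(\alpha+\beta)/2$. The sum of the hypotheses is $\lambda\|e'\|^2\le\langle e,e'\rangle+\kappa$. Multiplying by $2\lambda$ and using $2\lambda\langle e,e'\rangle\le\|e\|^2+\lambda^2\|e'\|^2$, we get $\lambda^2\|e'\|^2\le\|e\|^2+2\kappa$. Finally, $(1-\alpha)(1-\beta)\le\lambda^2$. Inequality \eqref{nonexp} then follows from Lemma~\ref{lem-lift}(b),(d).
\end{proof}

For $S=C(t)$ we write $\theta_t$, $g_t$, $\Pi_t$ and $\widehat C(t)$. By \Htwo,
\begin{equation}\label{stay}
\text{if }t<T,\ y\in C(t)\text{ and }h>0,\text{ then }(y,h)\in\widehat C(\tau)\text{ for all }\tau\ge t\text{ close to }t.
\end{equation}
This is why constant points of $\U$ can replace the continuous selections used in \cite{GV}.

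\begin{definition}
Let $h_0\in\,]0,\rho[$ and let $0=t_0<\dots<t_N=T$. The associated \emph{chain} is
\[
u_0:=(x_0,h_0),\qquad u_i=(y_i,h_i):=\Pi_{t_i}u_{i-1}\quad(1\le i\le N).
\]
We identify it with the step function $u(t)=(y(t),h(t))$ equal to $u_i$ on $[t_i,t_{i+1}[$ and to $u_N$ at $T$. Its \emph{weight} and its \emph{defect} are
\[
\omega(t):=\frac{h_0}{h(t)},\qquad\gamma:=\sup_{t\in[0,T]}g_t(u(t)).
\]
\end{definition}

By Lemma~\ref{lem-lift}(b), $h(\cdot)$ is nondecreasing and bounded by $\rho$, and
\begin{equation}\label{omega}
\omega(t_i)=\theta_{t_i}(u_{i-1})\,\omega(t_{i-1}).
\end{equation}

\begin{lemma}\label{lem-chain}
For every $h_0\in\,]0,\rho[$ and $\varepsilon>0$, there is a chain with $\gamma\le\varepsilon$ and
\[
N\le1+\frac{2\rho^2}{\varepsilon}\log\frac{h_N}{h_0}.
\]
\end{lemma}

\begin{proof}
Given $t_{i-1}<T$ and $u_{i-1}$, let $t_i$ be the infimum of the times $t>t_{i-1}$ with $g_t(u_{i-1})\ge\varepsilon$, and let $t_i:=T$ if there are none. The function $t\mapsto g_t(u_{i-1})$ is upper semicontinuous from the right and vanishes at $t_{i-1}$. Hence $t_i>t_{i-1}$, and $g_{t_i}(u_{i-1})\ge\varepsilon$ if $t_i<T$. In that case
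\[
\log\frac{h_i}{h_{i-1}}=-\frac12\log\Bigl(1-\frac{g_{t_i}(u_{i-1})}{\rho^2}\Bigr)\ge\frac{\varepsilon}{2\rho^2}.
\]
Since $h_i\le\rho$, the construction reaches $T$ in finitely many steps, and both bounds follow.
\end{proof}

\begin{remark}\label{rem-hyp}
By \eqref{nonexp}, $\Pi_S$ does not increase the ratio of $\|u-z\|^2$ to the product of the heights of $u$ and $z$. It is therefore nonexpansive for the Poincar\'e metric of $\U$, although $\proj_S$ may expand distances in $\H$. The ratio $h_N/h_0$ will play the role of the boundary dilation coefficient in Julia's lemma. No result from hyperbolic geometry is used in the proofs.
\end{remark}

\section{A Convex Br\'ezis-Ekeland-Nayroles-Type Principle}\label{sec4}

In this section we define the convex functional, compare it with the residual of \eqref{GVineq}, and determine its zeros.

\begin{definition}
A mapping $x\colon[0,T]\to\H$ is \emph{admissible} if it is right-continuous with bounded variation, $x(0)=x_0$, $x(t)\in C(t)$ for all $t$, and $\|\Delta x(t)\|<\rho$ for all $t>0$. It is a \emph{solution} of \eqref{SP} if, in addition, the unit density $v:=dx/|dx|$ satisfies $-v(t)\in N^P(C(t);x(t))$ for $|dx|$-a.e.\ $t$.
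\end{definition}

Since $N^P$ is a cone, any other reference measure gives the same notion. Without the bound on the jumps uniqueness fails, as a point at the center of a circle of radius $\rho$ could jump to any point of that circle. For convex sets the bound is no restriction, because $\rho$ can be taken arbitrarily large.

The \emph{weight} of an admissible trajectory is
\begin{equation}\label{W}
W_x(t):=\exp\Bigl(-\frac{|dx|^c(]0,t])}{\rho}\Bigr)\prod_{0<s\le t}\Bigl(1-\frac{\|\Delta x(s)\|}{\rho}\Bigr)\in\,]0,1].
\end{equation}
It satisfies $dW_x=-\rho^{-1}W_x(\cdot-)|dx|$. Moreover $\var(x;[0,T])\le-\rho\log W_x(T)$, with equality if $x$ is continuous. The \emph{residual} of $x$ is $\Res(x):=\int\rr_x\,|dx|$, where
\begin{equation}\label{res}
\rr_x(t):=\sup_{y\in C(t)}\Bigl\{\langle v(t),x(t)-y\rangle-\frac{\|y-x(t)\|^2}{2\rho}\Bigr\}=\frac{\rho^2-d\bigl(x(t)-\rho v(t);C(t)\bigr)^2}{2\rho}.
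\end{equation}
The last expression shows that $\rr_x$ is measurable with values in $[0,\rho/2]$. By \Hone, an admissible trajectory is a solution if and only if $\Res(x)=0$.

\begin{remark}\label{rem-lsc}
The residual $\mathcal E_\nu$ of \cite{GV} has the opposite sign, and the optimization there is over continuous selections. Under the hypotheses of that paper, the selection argument in its equivalence theorem gives $\mathcal E_\nu=-\Res$. We shall not use this identity.

The functional $\Res$ is not lower semicontinuous, even along equi-Lipschitz sequences. Take $T=1$, $C\equiv\R\times[0,+\infty[$ and $x(t)=(t,0)$. Let $x_n(t)=(t,\sigma(nt)/n)$, where $\sigma$ is the continuous $1$-periodic function with $\sigma(0)=0$, slope $1$ on $[0,\frac15]$ and slope $-\frac14$ on $[\frac15,1]$. Then $x_n\to x$ uniformly, while \eqref{res} gives $\Res(x_n)\to\frac{\rho}{10}(2^{-1/2}+\sqrt{17})<\frac\rho2=\Res(x)$.
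\end{remark}

Let $\X$ be the set of all families $Q=(Q_t)_{t\in[0,T]}$ of \emph{nonnegative} functions on $\H\times\R$ of the form
\[
Q_t(u)=w_t\|u\|^2-2\langle p_t,u\rangle+c_t,\qquad(w_t,p_t,c_t)\in\R\times\H\times\R,
\]
such that $Q_0=\|\cdot-x_0\|^2$. No regularity in $t$ is imposed. Note that $w_t\geq0$, $w_0=1$ and $Q_t(y,h)=Q_t(y,0)+w_th^2$. The set $\X$ is convex. We give it the topology of weak convergence of the coefficients at each time.

\begin{definition}
For $s<t$ and $u\in\U$, put $\Gamma_{s,t}(u):=\sup_{s<\tau<t}g_\tau(u)$. For $Q\in\X$, define
\begin{align}
D(Q;s,t)&:=\sup_{u\in\U}\Bigl[\theta_t(u)\,Q_t(\Pi_tu)-Q_s(u)-\Gamma_{s,t}(u)(w_s-w_t)\Bigr]_+,\label{D}\\
\J(Q)&:=\sup\Bigl\{\sum_{i=1}^ND(Q;t_{i-1},t_i):0=t_0<\dots<t_N=T\Bigr\}.\notag
\end{align}
\end{definition}

The bracket in \eqref{D} is linear in $Q$, so $\J(Q)=0$ is a system of linear inequalities. The following special case will be used repeatedly:
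\begin{equation}\label{fejer}
Q_t(u)\le Q_s(u)+D(Q;s,t)\qquad\text{if }u\in\widehat C(\tau)\text{ for all }\tau\in\,]s,t].
\end{equation}

\begin{proposition}\label{prop-compact}
The functional $\J\colon\X\to[0,+\infty]$ is convex and lower semicontinuous. The sets
\[
\X_M:=\{Q\in\X:Q_t(x_0,\rho)\le M\text{ for all }t\},\qquad M>0,
\]
and the sublevel sets of $\J$ are compact. If $\J(Q)<+\infty$, then $t\mapsto w_t$ is nonincreasing.
\end{proposition}

\begin{proof}
The functional $\J$ is a supremum of continuous linear functionals. Write $Q_t(u)=w_t\|u-x_0\|^2-2\langle p'_t,u-x_0\rangle+c'_t$. Nonnegativity means that $w_t,c'_t\ge0$ and $\|p'_t\|^2\le w_tc'_t$. Hence the bound $w_t\rho^2+c'_t\le M$ controls all the coefficients. Since $\X_M$ is defined by closed conditions, it is compact by Tychonoff's theorem.

By \eqref{fejer}, $Q_t(x_0,h)\le Q_s(x_0,h)+\J(Q)$ for $s<t$ and $h\ge\rho$. Taking $s=0$ and $h=\rho$ shows that $\{\J\le M\}\subset\X_{\rho^2+M}$. Dividing by $h^2$ and letting $h\to+\infty$ gives $w_t\le w_s$.
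\end{proof}

To an admissible trajectory we associate $Q^x\in\X$, given by $Q^x_t:=W_x(t)\|\cdot-x(t)\|^2$. The next result shows that $\J$ extends the weighted residual of continuous trajectories.

\begin{proposition}\label{prop-res}
Every admissible trajectory $x$ satisfies
\[
\J(Q^x)\le2\int_{]0,T]}W_x(t-)\,\rr_x(t)\,|dx|(t)\le2\Res(x).
\]
The first inequality is an equality if $x$ is continuous.
\end{proposition}

\begin{proof}
Fix $s<t$ and $u\in\U$. Put $W:=W_x$, $F(\tau):=Q^x_\tau(u)$ and $b:=x-\rho v$. By (D1),
\[
dF\le W(\cdot-)\Bigl(2\langle x-u,v\rangle-\frac{\|u-x\|^2}\rho\Bigr)|dx|=\frac{W(\cdot-)}\rho\bigl(\rho^2-\|u-b\|^2\bigr)|dx|.
\]
Lemma~\ref{lem-lift}(a) and \eqref{res} give $\rho^2-\|u-b(\tau)\|^2\le2\rho\,\rr_x(\tau)+g_\tau(u)$. Therefore
\begin{equation}\label{open}
F(t-)\le F(s)+\Gamma_{s,t}(u)\bigl(W(s)-W(t)\bigr)+2\int_{]s,t[}W(\cdot-)\,\rr_x\,|dx|.
\end{equation}
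Next let $u':=\Pi_tu\in\widehat C(t)$, $\beta:=\|\Delta x(t)\|/\rho$ and $\kappa:=\rr_x(t)\|\Delta x(t)\|$, with $\kappa:=0$ if there is no jump at $t$. If there is a jump, then $\Delta x(t)=\rho\beta v(t)$, and Lemma~\ref{lem-lift}(a) yields
\[
\langle x(t-)-x(t),u'-x(t)\rangle=\frac\beta2\bigl(\|u'-x(t)\|^2+\rho^2-\|u'-b(t)\|^2\bigr)\le\frac\beta2\|u'-x(t)\|^2+\kappa.
\]
The resulting inequality is trivial if there is no jump. Together with Lemma~\ref{lem-lift}(d), it allows us to apply Lemma~\ref{lem-two} with $z=x(t-)$, $z'=x(t)$ and $\alpha=1-\theta_t(u)$. Since $W(t)=(1-\beta)W(t-)$, we obtain
\[
\theta_t(u)\,Q^x_t(\Pi_tu)\le F(t-)+2W(t-)\kappa.
\]
With \eqref{open}, this gives $D(Q^x;s,t)\le2\int_{]s,t]}W(\cdot-)\rr_x|dx|$, and the two inequalities follow.

Now let $x$ be continuous, and let $G(t)$ be the functional $\J$ computed on $[0,t]$, with $G(0)=0$. Then $G(t')-G(t)\ge D(Q^x;t,t')$ for $t<t'$. Take $t<T$ at which (D2) holds for $dx$, $dW$ and $dG$, with $\nu=|dx|$. For $u=(y,h)$ with $y\in C(t)$, \eqref{stay} and \eqref{fejer} give $dG([t,t'])\ge F(t')-F(t)$ for $t'$ close to $t$. The density of $dG$ at $t$ is therefore at least
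\[
W(t)\Bigl(2\langle v(t),x(t)-y\rangle-\frac{\|y-x(t)\|^2+h^2}{\rho}\Bigr).
\]
The supremum over $y$ and $h$ is $2W(t)\rr_x(t)$. Integrating, we get $\J(Q^x)=G(T)\ge2\int W\rr_x|dx|$.
\end{proof}

The following estimate compares an arbitrary element of $\X$ with an arbitrary chain. It requires no bound on the variation of either.

\begin{lemma}\label{lem-track}
For every $Q\in\X$, every chain and every $t\in[0,T]$,
\begin{equation}\label{track}
\frac{h_0}{h(t)}\,Q_t(u(t))\le h_0^2+\gamma+\J(Q).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\J(Q)<+\infty$, so that $w$ is nonincreasing. Use $u=u_{i-1}$ in \eqref{D} and multiply by $\omega(t_{i-1})\le1$. By \eqref{omega},
\[
\omega(t_i)Q_{t_i}(u_i)\le\omega(t_{i-1})Q_{t_{i-1}}(u_{i-1})+\gamma(w_{t_{i-1}}-w_{t_i})+D(Q;t_{i-1},t_i).
\]
If $t\in\,]t_i,t_{i+1}[$, the point $(y_i,\sqrt{h_i^2+\gamma})$ lies in $\widehat C(\tau)$ for all $\tau\in\,]t_i,t]$. Applying \eqref{fejer} to it gives
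\[
\omega(t)Q_t(u_i)\le\omega(t_i)Q_{t_i}(u_i)+\gamma(w_{t_i}-w_t)+D(Q;t_i,t).
\]
We add these inequalities up to time $t$ and use $Q_0(u_0)=h_0^2$ and $w_0-w_t\le1$.
\end{proof}

\begin{theorem}\label{thm-convex}
Assume \Hone{} and \Htwo. For $Q\in\X$ with $w_T>0$, the following assertions are equivalent:
\begin{enumerate}
\item[(i)] $\J(Q)=0$.
\item[(ii)] There is a solution $x$ of \eqref{SP} such that $Q_t=w_t\|\cdot-x(t)\|^2$ for all $t$, and $t\mapsto w_t/W_x(t)$ is nonincreasing.
\end{enumerate}
Moreover, \eqref{SP} has at most one solution.
\end{theorem}

\begin{proof}
Assume (ii), and write $Q_t=\varphi_tQ^x_t$ with $\varphi$ positive and nonincreasing. Proposition~\ref{prop-res} gives $\J(Q^x)=0$. Hence, for $s<t$ and $u\in\U$,
\[
\theta_t(u)Q_t(\Pi_tu)\le\varphi_t\bigl[Q^x_s(u)+\Gamma_{s,t}(u)(W_x(s)-W_x(t))\bigr]\le Q_s(u)+\Gamma_{s,t}(u)(w_s-w_t),
\]
which is (i).

Conversely, assume (i). Since $w_t\ge w_T>0$, we can write $Q_t=w_t\|\cdot-x(t)\|^2+m_t$ with $x(t)\in\H$, $m_t\ge0$ and $x(0)=x_0$. The function $\ell_t:=-\log w_t$ is bounded and nondecreasing.

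\medskip
\noindent\textbf{Claim 1:} \emph{For all $t$, one has $m_t=0$ and $x(t)\in C(t)$.}

\noindent\emph{Proof of Claim 1:} For each $h_0$, Lemma~\ref{lem-chain} provides a chain with $\gamma\le h_0^2$. By \eqref{track},
\[
w_t\bigl(\|y(t)-x(t)\|^2+h(t)^2\bigr)+m_t\le2h_0h(t)\le2\rho h_0.
\]
Thus $m_t=0$, and $(y(t),h(t))\to(x(t),0)$ as $h_0\to0$. The bound on the defect implies
\[
\bigl(\rho-d(y(t);C(t))\bigr)_+^2+h(t)^2\ge\rho^2-h_0^2.
\]
In the limit we obtain $d(x(t);C(t))=0$.

\medskip
\noindent\textbf{Claim 2:} \emph{The mapping $x$ is right-continuous with bounded variation, and}
\begin{equation}\label{sinh}
\|x(t)-x(s)\|\le2\rho\sinh\frac{\ell_t-\ell_s}2\qquad\text{for }s<t.
\end{equation}

\noindent\emph{Proof of Claim 2:} Applying \eqref{fejer} to $u=(y,\rho)$, we get
\[
w_t\|y-x(t)\|^2-w_s\|y-x(s)\|^2\le\rho^2(w_s-w_t)\qquad\text{for all }y\in\H.
\]
If $w_s=w_t$, the choice $y=x(s)$ gives $x(t)=x(s)$. Otherwise, the maximum of the left-hand side is $w_sw_t\|x(t)-x(s)\|^2/(w_s-w_t)$. In both cases \eqref{sinh} follows. As $\ell$ is bounded, there is $K$ such that $\|x(t)-x(s)\|\le K(\ell_t-\ell_s)$, so $x$ has bounded variation.

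Fix $s<T$ and $h>0$. By \eqref{stay} and \eqref{fejer} with $u=(x(s),h)$, we have $w_T\|x(t)-x(s)\|^2\le h^2$ for all $t>s$ close to $s$. This proves right continuity.

\medskip
\noindent\textbf{Claim 3:} \emph{For every $t>0$, the number $\delta:=d(x(t-);C(t))$ is smaller than $\rho$, and}
\[
x(t)=\proj_{C(t)}(x(t-)),\qquad w_t\le(1-\delta/\rho)\,w_{t-}.
\]

\noindent\emph{Proof of Claim 3:} Let $h>0$, $u:=(x(t-),h)$, $\theta:=\theta_t(u)$ and $(y',h/\theta):=\Pi_tu$. By Claim~1, $d(x(t-);C(\tau))\le\|x(t-)-x(\tau)\|\to0$ as $\tau\uparrow t$. Hence $\Gamma_{s,t}(u)=0$ for $s$ close to $t$. Letting $s\uparrow t$ in $D(Q;s,t)=0$, we obtain
\begin{equation}\label{jump}
\theta\,w_t\bigl(\|y'-x(t)\|^2+h^2/\theta^2\bigr)\le w_{t-}h^2.
\end{equation}
In particular $w_t\le\theta w_{t-}$. As $h\to0$, we have $\theta\to(1-\delta/\rho)_+$. Since $w_t>0$, this gives $\delta<\rho$ and the inequality for $w_t$. The definition of $\Pi_t$ now shows that $y'\to\proj_{C(t)}(x(t-))$ as $h\to0$, while \eqref{jump} shows that $y'\to x(t)$.

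\medskip
\noindent\textbf{Claim 4:} \emph{The trajectory $x$ is a solution, and $w/W_x$ is nonincreasing.}

\noindent\emph{Proof of Claim 4:} By the previous claims, $x$ is admissible. Let $\nu:=d\ell$. By Claim~2, $|dx|\le K\nu$, so $dx=\xi\nu$ for some bounded density $\xi$. At the atoms of $\nu$, Claim~3 gives $-\xi(t)\in N^P(C(t);x(t))$.

Let $t<T$ be a point that is not an atom and at which (D2) holds for $dx$. Then
\[
\frac{x(t')-x(t)}{\ell_{t'}-\ell_t}\to\xi(t)
\]
as $t'\downarrow t$ along continuity points of $\ell$. By \eqref{sinh}, $\|\xi(t)\|\le\rho$. For $u=(y,h)$ with $y\in C(t)$ and $h>0$, \eqref{stay} and \eqref{fejer} give, for $t'$ close to $t$,
\[
\|u-x(t')\|^2-\|u-x(t)\|^2\le\bigl(e^{\ell_{t'}-\ell_t}-1\bigr)\|u-x(t)\|^2.
\]
Divide by $\ell_{t'}-\ell_t$, let $t'\downarrow t$, and then let $h\to0$. We find
\[
2\langle-\xi(t),y-x(t)\rangle\le\|y-x(t)\|^2\qquad\text{for all }y\in C(t).
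\]
Thus $-\xi(t)\in N^P(C(t);x(t))$ for $\nu$-a.e.\ $t$, and $x$ is a solution. Finally, the bound $|dx|^c\le\rho\,\nu^c$ and Claim~3 show that, for $s<t$,
\[
\ell_t-\ell_s\ge\nu^c(]s,t])+\sum_{s<\tau\le t}(\ell_\tau-\ell_{\tau-})\ge\log\frac{W_x(s)}{W_x(t)}.
\]
This proves the claim, and hence (ii).

\medskip
If $x$ and $\tilde x$ are solutions, then $\frac12(Q^x+Q^{\tilde x})$ is a zero of $\J$, by convexity. By Claim~1, $Q^x_t+Q^{\tilde x}_t$ vanishes somewhere for each $t$. This forces $x(t)=\tilde x(t)$.
\end{proof}

\section{Duality and the Solvability Criterion}\label{sec5}

The family with $Q_t=0$ for $t>0$ is a zero of $\J$. By Proposition~\ref{prop-compact}, the zero set of $\J$ is therefore nonempty, convex and compact, and the convex problem
\[
\m:=\max\{w_T:Q\in\X,\ \J(Q)=0\}
\]
always has a maximizer. We show that chains are the dual variables of this problem. The first step is a recovery construction.

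\begin{lemma}\label{lem-rec}
Along every sequence of chains with $h_0\to0$ and $\gamma\to0$, one has $\limsup h_0/h_N\le\m$.
\end{lemma}

\begin{proof}
We omit the index of the sequence. Passing to a subsequence, we may assume that $\omega(T)=h_0/h_N$ converges to its upper limit. For $z\in\U$, put $F_t(z):=\omega(t)\|u(t)-z\|^2$. By Lemma~\ref{lem-lift}(a),(c), \eqref{center} and \eqref{omega},
\[
F_{t_i}(z)\le F_{t_{i-1}}(z)+\bigl(\omega(t_{i-1})-\omega(t_i)\bigr)g_{t_i}(z).
\]
For $z=(x_0,\rho)$ the last term vanishes, and therefore
\begin{equation}\label{bound}
\omega(t)\|y(t)-x_0\|^2\le\rho^2\qquad\text{for all }t.
\end{equation}
Now fix $z\in\U$ and $s<t$. Summing over the nodes in $]s,t[$ gives
\[
F_{t-}(z)\le F_s(z)+\Gamma_{s,t}(z)\bigl(\omega(s)-\omega(t)\bigr).
\]
With $\theta:=\theta_t(u(t-))$, inequality \eqref{nonexp} gives
\[
\theta_t(z)\,\theta\,\omega(t-)\,\|\Pi_tu(t-)-\Pi_tz\|^2\le F_{t-}(z).
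\]
If $t$ is a node, the left-hand side equals $\theta_t(z)F_t(\Pi_tz)$. If it is not, then $u(t-)=u(t)$, $1-\theta\le\gamma/\rho^2$ and $\|\Pi_tu(t)-u(t)\|\le\gamma/\rho$. Since $\omega\le1$ and $\omega\|u\|^2$ is bounded by \eqref{bound}, the left-hand side is then $\theta_t(z)F_t(\Pi_tz)+o(1)$. In both cases,
\begin{equation}\label{approx}
\theta_t(z)F_t(\Pi_tz)\le F_s(z)+\Gamma_{s,t}(z)\bigl(\omega(s)-\omega(t)\bigr)+o(1).
\end{equation}
Define $\widetilde Q_t:=\omega(t)\|\cdot-y(t)\|^2$. By \eqref{bound}, these families lie in the compact set $\X_{2\rho^2}$, so they have a cluster point $Q$. For any fixed point $z'$ of height $k$ and any time $\tau$,
\[
F_\tau(z')-\widetilde Q_\tau(z')=h_0\bigl(h(\tau)-2k\bigr)\to0.
\]
Hence \eqref{approx} gives $D(Q;s,t)=0$ for all $s<t$. Thus $\J(Q)=0$, and $\lim\omega(T)=w_T\le\m$.
\end{proof}

\begin{theorem}\label{thm-dual}
Assume \Hone{} and \Htwo. Then
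\begin{equation}\label{duality}
\m=\inf_{\text{all chains}}\ \frac{h_0}{h_N}\Bigl(1+\frac\gamma{h_0^2}\Bigr),
\end{equation}
and $h_0/h_N\to\m$ along every sequence of chains with $h_0\to0$ and $\gamma/h_0^2\to0$. Moreover, the following assertions are equivalent:
\begin{enumerate}
\item[(i)] The sweeping process \eqref{SP} has a solution.
\item[(ii)] $\m>0$.
\item[(iii)] The ratio $h_N/h_0$ is bounded over all chains with $\gamma\le h_0^2$.
\item[(iv)] The ratio $h_N/h_0$ is bounded along some sequence of chains with $h_0\to0$ and $\gamma\to0$.
\item[(v)] There are admissible trajectories $x_n$ with $\Res(x_n)\to0$ and $\inf_nW_{x_n}(T)>0$.
\end{enumerate}
In this case $Q^x$ is the unique maximizer, where $x$ is the solution, and $\m=W_x(T)$. If $x$ is continuous, then $\var(x;[0,T])=-\rho\log\m$.
\end{theorem}

\begin{proof}
Let $Q$ be a maximizer. Since $Q_T(u_N)\ge\m h_N^2$, Lemma~\ref{lem-track} gives
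\begin{equation}\label{weak}
\m\,h_0h_N\le h_0^2+\gamma\qquad\text{for every chain}.
\end{equation}
Together with Lemma~\ref{lem-rec}, this shows that $h_0/h_N\to\m$ whenever $h_0\to0$ and $\gamma/h_0^2\to0$. Such sequences exist by Lemma~\ref{lem-chain}, so \eqref{duality} follows.

Theorem~\ref{thm-convex} gives (i)$\Leftrightarrow$(ii). It also gives the final assertions, because $w/W_x$ is nonincreasing and equals $1$ at $t=0$. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(ii) follow from \eqref{weak}, Lemma~\ref{lem-chain} and Lemma~\ref{lem-rec}, respectively. For (i)$\Rightarrow$(v), take $x_n=x$.

Finally, assume (v). By Proposition~\ref{prop-res}, $\J(Q^{x_n})\to0$. By Proposition~\ref{prop-compact}, the sequence $(Q^{x_n})$ has a cluster point $Q$ with $\J(Q)=0$. It satisfies $w_T\ge\inf_nW_{x_n}(T)>0$, which proves (ii).
\end{proof}

\section{Existence for Right Lower Semicontinuous Moving Sets}\label{sec6}

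By Theorem~\ref{thm-dual}, proving existence amounts to bounding $h_N/h_0$. We do this under an interior condition, with no modulus of continuity in time.

\begin{theorem}\label{thm-ball}
Assume \Hone{} and \Htwo. Let $\bar z\in\H$ and $r>0$ be such that $\B_r(\bar z)\subset C(t)$ for all $t\in\,]0,T]$, and suppose that
\begin{equation}\label{threshold}
\|x_0-\bar z\|^2<R^2,\qquad\text{where }R:=\sqrt{2\rho r+r^2}.
\end{equation}
Then \eqref{SP} has a unique solution, and
\[
\var(x;[0,T])\le-\rho\log\Bigl(1-\frac{\|x_0-\bar z\|^2}{R^2}\Bigr).
\]
For all $\rho,r>0$, existence can fail when equality holds in \eqref{threshold}.
\end{theorem}

\begin{proof}
Consider a step of a chain with $\theta:=\theta_{t_i}(u_{i-1})<1$, and let $a$ be the center of $u_{i-1}$. The balls $\B_\rho(a)$ and $\B_r(\bar z)$ are disjoint, so $\|\bar z-a\|^2\ge(\rho+r)^2=\rho^2+R^2$. Lemma~\ref{lem-lift}(c) gives
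\[
\theta\bigl(R^2-\|u_i-\bar z\|^2\bigr)\ge R^2-\|u_{i-1}-\bar z\|^2.
\]
This also holds if $\theta=1$. By \eqref{omega}, the function $\omega(t)(R^2-\|u(t)-\bar z\|^2)$ is nondecreasing, and hence
\[
\frac{h_0}{h_N}R^2\ge R^2-\|x_0-\bar z\|^2-h_0^2.
\]
Theorem~\ref{thm-dual} yields $\m\ge1-\|x_0-\bar z\|^2/R^2>0$. This proves existence and the estimate.

For sharpness, take $\H=\mathbb C$, $T=1$, $\bar z=0$ and $x_0=R$. For $t<1$, put
\[
\phi(t):=\frac t{1-t},\qquad a(t):=(R-i\rho)e^{i\phi(t)},\qquad C(t):=\mathbb C\setminus\B_\rho(a(t)),
\]
and let $C(1)$ be the closure of $\B_r(0)$. Since $|a(t)|=\rho+r$, every $C(t)$ contains $C(1)$, and \Hone{} and \Htwo{} hold. The curve $x(t)=Re^{i\phi(t)}$ lies on the boundary of $C(t)$, and $-\dot x(t)$ is a positive multiple of $a(t)-x(t)$. It is thus the unique solution on each $[0,t]$ with $t<1$. Its length on $[0,1[$ is infinite, so there is no solution on $[0,1]$.
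\end{proof}

\begin{corollary}\label{cor-global}
Assume \Htwo. In each of the following cases, \eqref{SP} has a unique solution for every $x_0\in C(0)$.
\begin{enumerate}
\item[(a)] The sets $C(t)$ are closed and convex, and each time has a neighborhood on which they contain a common ball. Here no bound is imposed on the jumps.
\item[(b)] Assumption \Hone{} holds, and there are $r,L>0$, $\eta\in\,]0,\min\{r,\rho\}[$ and $0=s_0<\dots<s_k=T$ such that $L^2<2\rho(r-\eta)+(r-\eta)^2$ and, for $1\le j\le k$:
\begin{itemize}
\item each point of $C(s_{j-1})$ is within distance $L$ of some $\bar z$ with $\B_r(\bar z)\subset C(s_{j-1})$;
\item $\exc(C(s_{j-1}),C(t))\le\eta$ for all $t\in\,]s_{j-1},s_j[$;
\item $\liminf_{t\uparrow s_j}\exc(C(t),C(s_j))<\rho$.
\end{itemize}
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By compactness, $[0,T]$ splits into finitely many closed intervals, on each of which the sets contain a common ball. On each interval in turn, \eqref{threshold} holds for $\rho$ large enough, and we concatenate the solutions. Uniqueness follows from Theorem~\ref{thm-convex}, with $\rho$ larger than all the jumps of two given solutions.

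(b) Suppose that $x$ has been constructed up to $s_{j-1}$, and choose $\bar z$ for the point $x(s_{j-1})$. We claim that $\B_{r-\eta}(\bar z)\subset C(t)$ for $t\in\,]s_{j-1},s_j[$. Otherwise, some $y$ in this ball has $\delta:=d(y;C(t))\in\,]0,\eta]$. Move $y$ a distance $\min\{\eta,\rho-\delta\}$ in the direction of $y-\proj_{C(t)}(y)$. The new point lies in $\B_r(\bar z)\subset C(s_{j-1})$. By \eqref{extball}, its distance to $C(t)$ is $\min\{\delta+\eta,\rho\}>\eta$, a contradiction.

Theorem~\ref{thm-ball} now applies on $[s_{j-1},s_j]$, with $C(s_j)$ temporarily replaced by $\H$. The last hypothesis gives $d(x(s_j-);C(s_j))<\rho$, and we set $x(s_j):=\proj_{C(s_j)}(x(s_j-))$. Uniqueness again follows from Theorem~\ref{thm-convex}.
\end{proof}

Part (b) contains the existence statement of \cite[Theorem~3.1]{RS}. Indeed, the uniform interior cone condition assumed there gives the first hypothesis with $r$ arbitrarily small and $L/r$ fixed, and uniform continuity for the excess gives the other two.

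\section{Convergence and Stability of Approximations}\label{sec7}

\begin{theorem}\label{thm-conv}
Assume \Hone{} and \Htwo, and suppose that \eqref{SP} has a solution $x$.
\begin{enumerate}
\item[(a)] Every chain satisfies, for all $t$,
\[
\|y(t)-x(t)\|\le\frac{h_0+\gamma/h_0}{2W_x(t)},\qquad h(t)\le\frac{h_0+\gamma/h_0}{W_x(t)}.
\]
In particular, the chain of Lemma~\ref{lem-chain} with $\varepsilon=h_0^2$ has uniform error at most $h_0/W_x(T)$, and at most $1+2\rho^2h_0^{-2}\log(2/W_x(T))$ steps.
\item[(b)] If $h_0\to0$ and $\gamma/h_0^2\to0$, then $\var(y;[0,T])\to\var(x;[0,T])$.
\item[(c)] Every admissible trajectory $\tilde x$ satisfies $W_x(t)W_{\tilde x}(t)\|\tilde x(t)-x(t)\|^2\le2\Res(\tilde x)$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $A:=(h_0+\gamma/h_0)/W_x(t)$. For $Q=Q^x$, inequality \eqref{track} reads $\|y(t)-x(t)\|^2\le h(t)(A-h(t))$. This gives both estimates.

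(b) Let $\psi(s):=-\rho\log(1-s/\rho)-s\ge0$ for $s\in[0,\rho[$. By Lemma~\ref{lem-lift}(b) and \eqref{W},
\[
\var(u;[0,T])=\rho\log\frac{h_N}{h_0}-\sum_t\psi(\|\Delta u(t)\|),\qquad\var(x;[0,T])=-\rho\log W_x(T)-\sum_t\psi(\|\Delta x(t)\|).
\]
By (a), $u\to x$ uniformly, so $\Delta u(t)\to\Delta x(t)$ for each $t$. Theorem~\ref{thm-dual} and Fatou's lemma give $\limsup\var(u;[0,T])\le\var(x;[0,T])$. We conclude because $\var(y;[0,T])\le\var(u;[0,T])$ and the variation is lower semicontinuous.

(c) Apply \eqref{track} to $Q^{\tilde x}$ along a sequence of chains as in (b). By (a), $u(t)\to x(t)$ and $\liminf h_0/h(t)\ge W_x(t)$. Proposition~\ref{prop-res} completes the proof.
\end{proof}

The stability theorem of \cite{GV} assumes that the trajectories converge uniformly, that their densities are bounded in some $L^p_\nu$ with $p>1$, and that their variation measures converge to that of the limit. Under a different mode of convergence of the sets, the next result needs none of these three hypotheses.

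\begin{theorem}\label{thm-stab}
Let $C_n$ and $C$ satisfy \Hone{} and \Htwo{} with the same $\rho$, and suppose that
\[
\sup_{t\in[0,T]}|d(y;C_n(t))-d(y;C(t))|\to0\qquad\text{for each }y\in\H.
\]
Let $x_n$ be admissible for $C_n$, with $x_n(0)=x_0$ and $\inf_nW_{x_n}(T)>0$. Suppose that the residuals $\Res_n(x_n)$ relative to $C_n$ tend to zero. Then \eqref{SP} has a solution $x$, and $x_n\to x$ uniformly.
\end{theorem}

\begin{proof}
An index $n$ refers to $C_n$. Let $z_n\to z$ in $\U$. The hypothesis gives $\theta^n_t(z_n)\to\theta_t(z)$ uniformly in $t$. We claim that also $\Pi^n_tz_n\to\Pi_tz$ for each $t$. Put $\theta:=\theta_t(z)$ and $e_n:=\Pi^n_tz_n-z$. By Lemma~\ref{lem-lift}(b), $\|e_n\|\to\rho(1-\theta)$, which settles the case $\theta=1$. If $\theta<1$, let $a$ be the center of $z$ relative to $C(t)$. Lemma~\ref{lem-lift}(a) gives $\liminf\|e_n+z-a\|\ge\rho$. Since $\|z-a\|=\rho\theta$, we get $\liminf\langle e_n,z-a\rangle\ge\rho^2\theta(1-\theta)$. Expanding the square shows that $\|e_n-\frac{1-\theta}\theta(z-a)\|\to0$, which is the claim.

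By Proposition~\ref{prop-res}, $\J_n(Q^{x_n})\to0$. The proof of Proposition~\ref{prop-compact} shows that the families $Q^{x_n}$ lie in a fixed set $\X_M$. They are thus equi-Lipschitz on bounded sets and have a cluster point $Q$. The convergences above allow us to pass to the limit in the bracket of \eqref{D}, so $\J(Q)=0$. Since $w_T\ge c:=\inf_nW_{x_n}(T)>0$, a solution $x$ exists.

Fix a chain for $C$ with $\gamma\le h_0^2$. The chains for $C_n$ with the same $h_0$ and the same subdivision converge to it, and their defects $\gamma_n$ tend to $\gamma$. As in Theorem~\ref{thm-conv}(a), inequality \eqref{track} bounds the uniform distance from their first components to $x_n$ by $(h_0^2+\gamma_n+2\Res_n(x_n))/(2ch_0)$. Hence
\[
\limsup_n\|x_n-x\|_\infty\le\frac{h_0}c+\frac{h_0}{W_x(T)},
\]
and $h_0$ is arbitrary.
\end{proof}

The last example shows that the classical algorithm $x_i=\proj_{C(t_i)}(x_{i-1})$ cannot replace the lifted scheme.

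\begin{example}\label{ex-circle}
We construct a Hausdorff continuous family of circles in $\R^2$, with $T=2$ and $\rho=\frac12$, that has two properties:
\begin{itemize}
\item exactly one point $x_0\in C(0)$ admits a solution, and this solution is Lipschitz;
\item every subdivision has a refinement whose classical catching-up trajectory from $x_0$ is at uniform distance greater than $1$ from the solution.
\end{itemize}

\emph{The interval $[0,1]$.} Let $C(t)$ be the unit circle centered at $(t,0)$, and let $x_0=(0,1)$. Write the points of its upper half as $(t,0)+(-k,1)/\sqrt{1+k^2}$. The solution is the tractrix $x(t)=(t-\tanh t,1/\cosh t)$, for which $k=\sinh t$. The classical algorithm reads
\[
k_0=0,\qquad k_{i+1}=k_i+(t_{i+1}-t_i)\sqrt{1+k_i^2}.
\]
By induction and the strict convexity of $\sinh$ on $[0,1]$, we have $0\le k_i<\sinh t_i$ for $i\ge1$. Thus the algorithm misses $x(1)$ for every subdivision of $[0,1]$.

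\emph{The interval $[1,2]$.} Take new Cartesian coordinates in which $x(1)=0$ and $C(1)$ is centered at $(1,0)$. Choose a continuous curve $(q,\phi)\colon[1,2]\to[\frac12,\frac32]\times\R$, starting at $(1,0)$ and locally Lipschitz on $[1,2[$, such that
\[
A(t):=\int_1^tq\,d\phi
\]
is unbounded above and below as $t\uparrow2$. For instance, on the $j$-th of a sequence of consecutive intervals, let the curve run sufficiently many times around a circle of diameter $2^{-j}$ through $(1,0)$, with alternating orientations. Put $n:=(\cos\phi,\sin\phi)$ and $n^\perp:=(-\sin\phi,\cos\phi)$. Let $C(t)$ be the circle through the origin centered at $n(t)/q(t)$. Since $0\in C(t)$, the solution continues as $x\equiv0$.

The inversion $\zeta\mapsto2\zeta/\|\zeta\|^2$ maps the line $\langle\zeta,n(t)\rangle=q(t)$ onto $C(t)\setminus\{0\}$. For $\sigma\in\R$, the curve $\zeta_\sigma:=qn+(\sigma-A)n^\perp$ stays on this line, and its derivative is parallel to $n$. Inversions preserve angles, so $\xi_\sigma:=2\zeta_\sigma/\|\zeta_\sigma\|^2$ is a solution on each $[1,t]$ with $t<2$. The points $\xi_\sigma(1)$ cover $C(1)\setminus\{0\}$, and
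\begin{equation}\label{xi}
\|\xi_\sigma(t)\|=\frac{2}{\sqrt{q(t)^2+(\sigma-A(t))^2}}.
\end{equation}

\emph{Verification of the two properties.} The quantity \eqref{xi} has no limit as $t\uparrow2$. On $[0,1]$, solutions are continuous and can be reversed in time, because the normal cones are lines. By uniqueness, only $x_0$ reaches the origin at time $1$. This proves the first property.

Given a subdivision, refine it so that it contains $1$ and any two circles in the same cell are at Hausdorff distance less than $\rho$. At time $1$ the classical algorithm is then at some point $\xi_\sigma(1)$. Choose $t^*\in\,]1,2[$ with $A(t^*)=\sigma$, so that $\|\xi_\sigma(t^*)\|\ge\frac43$. Add $t^*$ to the subdivision and refine it further inside $[1,t^*]$, where $C$ is Lipschitz. On this interval the discrete trajectories are exact solutions for the piecewise constant interpolants of $C$. Their variations are uniformly bounded and their jumps tend to zero, so their weights are bounded away from zero. By Theorem~\ref{thm-stab}, they converge to $\xi_\sigma$ as the mesh tends to zero. Since $x(t^*)=0$, the second property follows.

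Thus Moreau's net of catching-up trajectories does not converge to the solution, whereas the lifted scheme does, by Theorem~\ref{thm-conv}.
\end{example}

\section*{Concluding remarks}

Once the Gronwall weight is treated as an unknown, the quadratic correction in the integral formulation of \cite{GV} turns the prox-regular sweeping process into a convex problem. Compactness, lower semicontinuity and a recovery construction are then available under \Hone{} and \Htwo{} alone. Solvability from a given point is decided by the single number $\m$, and every chain gives an upper bound for it. Example~\ref{ex-circle} shows that this criterion reaches cases that no hypothesis ensuring existence from all initial points can cover.

The argument uses the fact that the motion is purely normal. We have not treated perturbed or state-dependent processes, and we do not know whether they admit an exact convex formulation of the same kind.

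\end{document}
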